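# Straight in Two Rounds: A Sharp Regularity Threshold for Reflow

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified flow straightens a transport ODE by *reflow*, which refits the ODE to its own endpoint pairs. Liu, Gong and Liu proved that the best of $K$ exact rounds has straightness $O(1/K)$. We prove a bound that holds at every round after the first, allows for training error, and has no $1/K$ term. If the learned fields are $L$-Lipschitz and a round has excess loss $\varepsilon^2$, then its straightness is at most $9Le^{3L+2}\varepsilon^2$, for any marginals and in any dimension. For exact reflow we find the precise regularity threshold for improving on $O(1/K)$. Suppose that the velocities can be fitted by $L$-Lipschitz fields with squared error $O(e^{-\psi(L)})$. If $\int^\infty\psi(L)L^{-2}\,dL$ diverges, the second flow is exactly straight and the iteration stops. If the integral converges, every non-increasing summable rate of straightening occurs, already in the plane.

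## 1 Introduction

A flow-based generative model carries a distribution $\pi_0$ to a distribution $\pi_1$ along the solutions of an ODE [1, 2, 3]. Sampling is cheap when the solutions are nearly straight, because few solver steps are then needed. Liu, Gong and Liu [1] introduced reflow to produce such solutions. Each round joins the current endpoint pairs by segments, regresses a velocity field on these segments, and runs the resulting ODE to obtain new pairs.

**The Straightening Problem.** *Given a coupling of $\pi_0$ and $\pi_1$ on $\mathbb R^d$, how straight is the flow produced by the $k$-th round, and what determines the answer?*

The general answer so far is Theorem 3.7 of [1]. The straightness defects of exact rounds are summable, so the smallest of the first $K$ is $O(1/K)$. This does not identify a good round, and it does not cover fields learned with error. It also says little at $K=2$, where experiments already show nearly straight flows [1, 4].

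Later work studies the second round for an independent Gaussian source. Bansal et al. [5] and Pham et al. [6] prove exact straightness when the first flow does not rotate pairs of points too far. Pham et al. also show that the second flow can fail to be straight.

### Contribution

The proof in [1] follows the transport cost from one round to the next. We instead follow the crossings of the segments through time, within a single round. After the first round the coupling is deterministic, so there are no crossings at time zero. We show that crossings can then grow only as fast as the velocity field compresses space. This has three consequences.

First, the straightness of every round $k\ge2$ is bounded by a multiple of its excess training loss. The assumptions are the ones commonly used to show that a learned flow has nearly the right output law, namely a Lipschitz model and an $L^2$ error [3, 5, 7]. Under these assumptions, accuracy implies straightness.

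Second, exact reflow stops at the second round whenever a logarithmic integral, which measures how well Lipschitz fields approximate the second velocity, diverges. This includes the Lipschitz condition that [1] gives for its ODEs to be well posed. Under that condition, $O(1/K)$ can be replaced by $0$ for all $K\ge2$.

Third, the logarithmic integral is the exact threshold. In every approximation class for which it converges, summability is the only restriction on a non-increasing rate.

## 2 Method

We recall the procedure in Section 2.1 and describe our results in Section 2.2.

### 2.1 Overview

**Rectified flow.** Let $(X_0,X_1)$ be a coupling whose displacement $D=X_1-X_0$ satisfies $\mathbb E\|D\|^2<\infty$. Put
$$
X_t=X_0+tD,\qquad v_t(x)=\mathbb E[D\mid X_t=x],\qquad t\in[0,1].
$$
All time-dependent fields are jointly Borel and are defined for every $t$. Lipschitz conditions refer to the space variable.

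The coupling is *rectifiable* if $\dot Z_t=v_t(Z_t)$ has a unique absolutely continuous solution on $[0,1]$ from $\pi_0$-almost every point. The solution $Z$ with $Z_0=X_0$ is the *rectified flow*. It satisfies $\mathrm{Law}(Z_t)=\mathrm{Law}(X_t)$ for all $t$; see [1, Theorem 3.3] and [8, Section 2.1]. The definition in [1] also asks that $v$ be locally bounded, which holds in all our examples.

**Straightness and crossings.** Following [1], define
$$
S(Z)=\int_0^1\mathbb E\|\dot Z_t-(Z_1-Z_0)\|^2dt,\qquad
V=\int_0^1V_t\,dt,\qquad V_t=\mathbb E\|D-v_t(X_t)\|^2 .
$$
Here $S$ measures how much the flow bends, and $V$ measures how much the segments cross. The coupling is *deterministic* if $X_1$ is a function of $X_0$, or equivalently if $V_0=0$.

For a Borel map $g$, write $\mathrm{err}_t(g)=\mathbb E\|g(X_t)-v_t(X_t)\|^2$. By orthogonality,
$$
\mathbb E\|D-g(X_t)\|^2=V_t+\mathrm{err}_t(g). \tag{1}
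$$
Thus $V$ is the minimum of the training loss, and $\int_0^1\mathrm{err}_t(w_t)\,dt$ is the *excess loss* of a field $w$.

**Exact and learned reflow.** Set $(Z^0_0,Z^0_1)=(X_0,X_1)$. Round $k$ takes the coupling $(Z_0^{k-1},Z_1^{k-1})$, whose velocity we call $v^k$, and returns a flow $Z^k$. In *exact reflow*, $Z^k$ is the rectified flow, and all the couplings are assumed rectifiable. In *learned reflow*, $Z^k$ is the flow of a fitted field $w^k$, whose excess loss on the input coupling is denoted $\varepsilon_k^2$. In both cases let
$$
\Delta_k=S(Z^k)+V\big((Z_0^{k-1},Z_1^{k-1})\big).
$$
Theorem 3.7 of [1] states that exact reflow satisfies
$$
\sum_{k=1}^K\Delta_k\le\mathbb E\|X_1-X_0\|^2 . \tag{2}
$$

### 2.2 Main Results and Properties

**Accuracy implies straightness.** [Theorem 3.4, Corollary 3.5] *In learned reflow with $L$-Lipschitz fields, $L\ge1$, every round $k\ge2$ satisfies*
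$$
\Delta_k\le 9Le^{3L+2}\,\varepsilon_k^2
\qquad\text{and}\qquad
\Delta_k\le12L^3e^{2L+2}\big(\mathrm{err}_0(w_0^k)+\varepsilon_k^2\big).
$$
*The second bound also holds for exact reflow, with any $L$-Lipschitz field in place of $w^k$.*

No density, smoothness in time, or regularity of the exact velocity is assumed. The factor $e^{2L}$ is the one in the standard bound $e^{2L+1}\varepsilon^2$ on the squared Wasserstein error of a learned flow [3, 5]. Section 5 shows that our second bound is optimal up to a power of $L$.

**Finite termination.** [Theorem 3.7] *Let $\psi\ge0$ be non-decreasing. Suppose that for some $k\ge2$ and every $L\ge1$, there is an $L$-Lipschitz field whose squared error against $v^k$ is $O(e^{-\psi(L)})$, both at time zero and on average in time. If*
$$
\int_1^\infty\frac{\psi(L)}{L^2}\,dL=\infty, \tag{3}
$$
*then exact reflow has $\Delta_j=0$ for all $j\ge k$.*

In particular, the second flow is straight if its velocity is Lipschitz, log-Lipschitz or Osgood continuous, however large the constants are (Corollary 3.8). For a bounded target, a locally Lipschitz velocity is enough (Proposition 3.9).

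**The threshold is sharp.** [Theorem 3.10] *Suppose that the integral in (3) converges. For every non-increasing summable sequence $(\alpha_k)$, there is an exact reflow in $\mathbb R^2$ with $S(Z^k)\asymp\alpha_k$. Its velocities can all be fitted by $L$-Lipschitz fields with squared error $O(e^{-\psi(L)})$, uniformly in $k$ and $t$.*

For example, an error of order $e^{-L/\log L}$ forces termination at the second round. An error of order $e^{-L/\log^2L}$ guarantees no rate beyond what (2) gives. No class on this scale has an intermediate worst-case rate, such as a geometric one.

## 3 Theoretical Analysis

The argument has four parts.

- [Section 3.1] Compression of a fitted field limits the growth of $V_t$.
- [Section 3.2] This bounds $S+V$ by the excess loss.
- [Section 3.3] Using the estimate at many scales gives termination under (3).
- [Section 3.4] A chain of collisions shows that (3) cannot be weakened.

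### 3.1 The Propagation of Crossings

**Definition 3.1.** For $L\ge0$, let $\mathcal C_L$ be the set of Borel maps $g\colon\mathbb R^d\to\mathbb R^d$ such that
$$
\langle g(x)-g(y),x-y\rangle\ge-L\|x-y\|^2\qquad\text{for all }x,y .
$$

This class contains all $L$-Lipschitz maps. It limits compression and allows arbitrary expansion.

**Lemma 3.2.** *Let $g\in\mathcal C_L$, $0\le t<t+h\le1$ and $hL<1$. There is a Lipschitz map $u$ such that, pointwise,*
$$
\|D-u(X_{t+h})\|\le\frac{\|D-g(X_t)\|}{1-hL}. \tag{4}
$$
*In particular, $V_{t+h}\le(1-hL)^{-2}\big(V_t+\mathrm{err}_t(g)\big)$.*

*Proof.* The map $G(x)=x+hg(x)$ satisfies $\|G(x)-G(y)\|\ge(1-hL)\|x-y\|$. Its inverse is therefore $(1-hL)^{-1}$-Lipschitz on the range of $G$. By Kirszbraun's theorem, this inverse extends to a map $J\colon\mathbb R^d\to\mathbb R^d$ with the same Lipschitz constant. Set $u(y)=(y-J(y))/h$. Since $X_{t+h}=X_t+hD$,
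$$
D-u(X_{t+h})=\frac{J(X_{t+h})-X_t}{h}=\frac{J(X_t+hD)-J(X_t+hg(X_t))}{h}.
$$
This gives (4). The last claim follows from (1), applied at the times $t$ and $t+h$. $\square$

We will iterate the lemma. Suppose that $w_t\in\mathcal C_L$ for all $t$ and that $hL<1$, and put $\lambda=L/(1-hL)$. Then $(1-h'L)^{-1}\le e^{\lambda h'}$ for $0<h'\le h$. Hence, for times $t_0<\dots<t_n$ with gaps at most $h$,
$$
V_{t_n}\le e^{2\lambda(t_n-t_0)}\Big(V_{t_0}+\sum_{i=0}^{n-1}\mathrm{err}_{t_i}(w_{t_i})\Big). \tag{5}
$$
Averaging over shifts of the grid turns the sum into the excess loss.

**Proposition 3.3.** *Let $L\ge1$ and $M\ge0$. Let $g\in\mathcal C_M$, and let $w_t\in\mathcal C_L$ for all $t$. Put*
$$
\delta^2=\mathbb E\|D-g(X_0)\|^2,\qquad
\varepsilon^2=\int_0^1\mathrm{err}_t(w_t)\,dt,\qquad
Q=4\delta^2+(2M+L+L^2)\,\varepsilon^2 .
$$
*Then $V_t\le Qe^{2(L+1)t}$ for every $t\in[0,1]$.*

*Proof.* Take $h=1/(2M+L+L^2)$. Then $hM\le\frac12$, $hL\le\frac12$, and
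$$
\lambda=L+\frac{L^2}{2M+L^2}\le L+1 .
$$
We have $V_0\le\delta^2$, and Lemma 3.2 applied to $g$ gives $V_\theta\le4\delta^2$ for $\theta\in(0,h]$. This settles the case $t\le h$.

For $t>h$, apply (5) to the points $\theta,\theta+h,\theta+2h,\dots$ that lie below $t$, followed by $t$ itself:
$$
V_t\le e^{2(L+1)t}\Big(4\delta^2+\sum_{i\ge0:\ \theta+ih<t}\mathrm{err}_{\theta+ih}(w_{\theta+ih})\Big).
$$
The average of the sum over $\theta\in(0,h]$ is at most $\varepsilon^2/h$. $\square$

### 3.2 The Straightening Effect of a Single Round

**Theorem 3.4.** *In the setting of Proposition 3.3, assume that each $w_t$ is $L$-Lipschitz and that $Q<\infty$. Let $Y$ be the flow of $w$ with $Y_0=X_0$. Then*
$$
S(Y)+V\le3Le^{2L+2}\,Q .
$$
*If the coupling is rectifiable, the same bound holds when $Y$ is its rectified flow.*

*Proof.* By (1), $t\mapsto w_t(X_t)$ is almost surely integrable. The Lipschitz bound then makes $t\mapsto w_t(0)$ integrable, so the flow of $w$ is well defined.

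We treat both choices of $Y$ together. Put
$$
\zeta_t=\|D-w_t(X_t)\|+\|\dot Y_t-w_t(Y_t)\| .
$$
The second term vanishes for the flow of $w$. For the rectified flow its mean square is $\mathrm{err}_t(w_t)$, because the marginals are preserved. In both cases, (1) and Proposition 3.3 give
$$
(\mathbb E\zeta_t^2)^{1/2}\le r_t:=\sqrt Q\,e^{(L+1)t}+2\sqrt{\mathrm{err}_t(w_t)} .
$$
Along each path, $\|\dot Y_t-D\|\le\zeta_t+L\|Y_t-X_t\|$. Grönwall's inequality yields $\|Y_t-X_t\|\le\int_0^te^{L(t-s)}\zeta_s\,ds$. By Minkowski's inequality,
$$
\big(\mathbb E\|\dot Y_t-D\|^2\big)^{1/2}\le r_t+L\int_0^te^{L(t-s)}r_s\,ds . \tag{6}
$$

We estimate the right side of (6) in $L^2(0,1)$. The first summand of $r$ contributes at most $(L+1)\sqrt Q\,e^{(L+1)t}$, whose norm is at most
$$
\sqrt{(L+1)Q/2}\;e^{L+1}\le\sqrt{LQ}\,e^{L+1}.
$$
By Young's convolution inequality, the second summand contributes a norm of at most $2e^L\varepsilon$. This is at most $\sqrt{2Q}\,e^L$, since $Q\ge2\varepsilon^2$.

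Along each path, the constant $Y_1-Y_0$ minimizes $c\mapsto\int_0^1\|\dot Y_t-c\|^2dt$. Therefore
$$
S(Y)\le\int_0^1\mathbb E\|\dot Y_t-D\|^2dt\le\big(1+\sqrt2/e\big)^2Le^{2L+2}Q\le\tfrac52Le^{2L+2}Q . \tag{7}
$$
Finally, integrating the bound of Proposition 3.3 gives $V\le\frac14e^{2L+2}Q$. $\square$

**Corollary 3.5.** *Let $k\ge2$ and $L\ge1$.*

1. *In learned reflow with $L$-Lipschitz fields and finite excess losses,*
$$
\Delta_k\le\min\Big\{9Le^{3L+2}\varepsilon_k^2,\ \ 12L^3e^{2L+2}\big(\mathrm{err}_0(w_0^k)+\varepsilon_k^2\big)\Big\}.
$$
2. *In exact reflow, every $L$-Lipschitz field $w$ satisfies*
$$
\Delta_k\le12L^3e^{2L+2}\Big(\mathrm{err}_0(w_0)+\int_0^1\mathrm{err}_t(w_t)\,dt\Big).
$$

*All errors refer to the input coupling of round $k$.*

*Proof.* The displacements remain square integrable from round to round. For exact reflow this follows from marginal preservation and Jensen's inequality. For learned reflow it follows from (7) with $g=0$.

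The input of round $k$ has the form $(X_0,T(X_0))$, where $T$ is the endpoint map of the previous flow. Hence $V_0=0$. Taking $g=w_0$ and $M=L$ gives $\delta^2=\mathrm{err}_0(w_0)$ and $Q\le4L^2(\delta^2+\varepsilon^2)$. Theorem 3.4 then gives part 2 and the second bound of part 1.

In learned reflow, the previous flow map at time $t$ is $e^{Lt}$-Lipschitz. So $g=T-\mathrm{id}$ is Lipschitz with constant $M=\int_0^1Le^{Lt}dt=e^L-1$. This choice has $\delta=0$. Since $L+L^2\le e^L$, it gives $Q\le3e^L\varepsilon_k^2$, which proves the first bound. $\square$

Part 1 also holds if the training pairs are generated by Euler steps of $w^{k-1}$. For steps $h_i$, the map $T-\mathrm{id}$ then has Lipschitz constant at most $\prod_i(1+Lh_i)-1\le e^L-1$.

### 3.3 Finite Termination

A larger $L$ allows a better fit but amplifies errors faster. We exploit this by using very accurate fields for short times, while $V_t$ is tiny, and coarser fields later. We also allow the velocity to be singular at $t=1$.

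**Definition 3.6.** For $a\in(0,1)$ and $L\ge1$, the *approximation profile* of a coupling is
$$
\mathcal E_a(L)=\inf\Big\{\mathrm{err}_0(w_0)+\int_0^a\mathrm{err}_t(w_t)\,dt\ :\ w_t\in\mathcal C_L\text{ for all }t\in[0,a]\Big\}.
$$

**Theorem 3.7.** *Suppose that a deterministic coupling satisfies*
$$
\int_1^\infty\log_+\frac1{\mathcal E_a(L)}\;\frac{dL}{L^2}=\infty\qquad\text{for every }a\in(0,1), \tag{8}
$$
*where $\log_+(1/0)=\infty$. Then $V_t=0$ for all $t<1$. In particular, if the input of some round $k\ge2$ of exact reflow satisfies (8), then $\Delta_j=0$ for all $j\ge k$.*

*Proof.* Fix $a$. Write $\mathcal E=\mathcal E_a$ and $W(t)=\sup_{s\le t}V_s$, so that $W(0)=0$.

*Step 1: restarting the estimate.* We claim that for $L\ge1$ and $0\le s\le t\le a$,
$$
W(t)\le e^{4L(t-s)+2}\big(W(s)+2L\,\mathcal E(L)\big). \tag{9}
$$
Let $w_t\in\mathcal C_L$ and take $h=1/(2L)$, so that $\lambda=2L$. For $\theta\in(0,h]$, consider the grid $\{0,\theta,\theta+h,\dots\}$. Its last point $t_0\le s$ satisfies $t_0\ge s-h$ and $V_{t_0}\le W(s)$. For $t'\in(s,t]$, apply (5) from $t_0$ along the grid to $t'$:
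$$
V_{t'}\le e^{4L(t-s+h)}\Big(W(s)+\mathrm{err}_0(w_0)+\sum_{i\ge0:\ \theta+ih<a}\mathrm{err}_{\theta+ih}(w_{\theta+ih})\Big).
$$
Averaging over $\theta$ and taking the infimum over $w$ proves (9).

*Step 2: choosing the scales.* The function $\Psi=\log_+(1/\mathcal E)$ is non-decreasing, and it is unbounded by (8). For $n\ge1$, put $\ell_n=\inf\{L\ge1:\Psi(L)\ge2^n\}$. Then
$$
\frac12\sum_{n\ge1}2^n\mathbf 1_{\{L>\ell_n\}}\le\Psi(L)\le2+\sum_{n\ge1}2^n\mathbf 1_{\{L\ge\ell_n\}} .
$$
Thus the divergence of the integral in (8) is equivalent to
$$
\sum_{n\ge1}2^n/\ell_n=\infty . \tag{10}
$$
Set $L_n=2\ell_n$ and $\tau_n=2^{n-5}/L_n$. Then $\mathcal E(L_n)\le\exp(-2^n)$. Call $n$ *good* if $n\ge5$ and $L_n\le4^n$. The other indices contribute a finite amount to $\sum\tau_n$, so the sum over good indices diverges.

*Step 3: descending through the scales.* Let $n$ be good, and suppose that $W(s)\le\exp(-2^{n-1})$. By (9) with $L=L_n$,
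$$
\begin{aligned}
W\big(\min\{s+\tau_n,a\}\big)
&\le\exp(2^{n-3}+2)\big(\exp(-2^{n-1})+2\cdot4^n\exp(-2^n)\big)\\
&\le2\exp(2^{n-3}+2-2^{n-1})\\
&\le\exp(-2^{n-2}).
\end{aligned}
$$
Here we used $2\cdot4^n\le\exp(2^{n-1})$ and $2+\log2\le2^{n-3}$, both valid for $n\ge5$. The resulting bound is small enough to repeat this step with any smaller good index.

Given $m$, choose finitely many good indices $n\ge m$ with $\sum\tau_n\ge a$. Use them in decreasing order, starting from $W(0)=0$. This gives $W(a)\le\exp(-2^{m-2})$. Letting $m\to\infty$ shows that $W(a)=0$.

For the last claim, the input of a round $k\ge2$ is deterministic, so it has $V=0$. Almost every segment $X_t$ therefore solves $\dot X_t=v_t(X_t)$. By uniqueness, the rectified flow consists of these segments. Hence $\Delta_k=0$, and round $k$ returns its input coupling unchanged. $\square$

If $\mathcal E_a(L)\le Ce^{-\psi(L)}$, then (3) implies (8). This gives the statement in Section 2.2. The classical uniqueness criteria for ODEs also imply (8).

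**Corollary 3.8.** *Consider a deterministic coupling. Suppose that for each $a<1$,*
$$
\|v_t(x)-v_t(y)\|\le\omega(\|x-y\|)\qquad\text{for all }x,y\text{ and }t\in[0,a],
$$
*where $\omega$ may depend on $a$, is increasing and concave, and satisfies $\omega(0)=0$ and $\int_0^1dr/\omega(r)=\infty$. Then (8) holds, and so $V=0$.*

*Proof.* After multiplying $\omega$ by a constant, we may assume that $\omega(r)\ge r$ on $[0,1]$. Mollify $v_t$ at radius $r_n=\exp(-2^n)$. The result is uniformly within $\omega(r_n)$ of $v_t$. Its Lipschitz constant is at most $\Lambda_n=C_d\,\omega(r_n)/r_n$, where $C_d\ge1$.

Since $\omega(r)/r$ is non-increasing,
$$
\int_{r_{n+1}}^{r_n}\frac{dr}{\omega(r)}\le\frac{C_d\,2^n}{\Lambda_n}.
$$
Thus $\sum2^n/\Lambda_n$ diverges, and it still diverges when restricted to the indices with $\Lambda_n\le4^n$. For all large such indices,
$$
\mathcal E_a(\Lambda_n)\le2\omega(r_n)^2\le2\cdot16^n\exp(-2^{n+1})\le\exp(-2^n).
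$$
Hence $\ell_n\le\Lambda_n$ for these indices, and (10) follows. $\square$

Because (4) holds pointwise, the Lipschitz case can also be localized.

**Proposition 3.9.** *Consider a deterministic coupling such that $X_1-\gamma X_0$ is bounded for some $\gamma\ge0$. Suppose that, for every closed ball and every $a<1$, the Lipschitz constant of $v_t$ on that ball is integrable over $[0,a]$. Then $V=0$.*

Taking $\gamma=0$ covers every bounded target.

*Proof.* Let $\|X_1-\gamma X_0\|\le b$. For $t<1$, put $\beta_t=1-t+\gamma t$ and $s_t=t/\beta_t$. Then $s_t$ increases, and $X_t/\beta_t=X_0+s_t(X_1-\gamma X_0)$. Fix $\varrho>0$. The events
$$
G_t=\{\|X_t\|/\beta_t\le\varrho-bs_t\}
$$
decrease with $t$, and $G_t$ is determined by $X_t$. On $G_t$, the point $X_t$ lies in the closed ball of radius $\max\{1,\gamma\}\varrho$ about the origin. Let $L_t$ be the Lipschitz constant of $v_t$ on this ball, and put
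$$
U_t=\mathbb E\big[\mathbf 1_{G_t}\|D-v_t(X_t)\|^2\big].
$$
Apply (4) with $g$ equal to $v_t$ composed with the projection onto the ball. The conditional mean is still the best predictor of $D$ on $G_{t+h}$, and $G_{t+h}\subset G_t$. Hence
$$
U_{t+h}\le e^{4hL_t}U_t\qquad\text{whenever }hL_t\le\tfrac12\text{ and }t+h<1 .
$$

Fix $t\in(0,1)$ and split $[0,t]$ into $n$ equal cells. In the interior of cell $i$, choose a time $t_i$ at which $L_{t_i}$ is at most its average over the cell. The gaps in $t_1<\dots<t_n<t$ are at most $2t/n$. Each product $hL_{t_i}$ is therefore at most twice the integral of $L_s$ over cell $i$, which is at most $\frac12$ for large $n$. It follows that
$$
U_t\le\exp\Big(8\int_0^tL_s\,ds\Big)\,V_{t_1}.
$$
By Lemma 3.2, $\limsup_{s\downarrow0}V_s\le\mathrm{err}_0(g)$ for every Lipschitz $g$. Bounded Lipschitz maps are dense in $L^2(\pi_0)$, so $V_s\to0$ as $s\downarrow0$. Letting $n\to\infty$ gives $U_t=0$, and letting $\varrho\to\infty$ gives $V_t=0$. $\square$

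### 3.4 Slow Straightening Below the Threshold

**Theorem 3.10.** *Let $\psi\colon[1,\infty)\to[0,\infty)$ be non-decreasing, with $\int_1^\infty\psi(L)L^{-2}dL<\infty$. Let $\alpha_1\ge\alpha_2\ge\dots\ge0$ satisfy $\sum_k\alpha_k\le\frac12$. There is a coupling of two absolutely continuous laws on $\mathbb R^2$, with $\|X_1-X_0\|\le3$, such that the following hold for every round $k\ge1$ of exact reflow.*

1. *The input coupling is deterministic and rectifiable, and $\|v^k\|\le3$.*
2. *$\alpha_k/2\le S(Z^k)\le3\alpha_k$.*
3. *For every $L\ge1$, there is an $L$-Lipschitz field $w$ with $\mathrm{err}_t(w_t)\le Ce^{-\psi(L)}$ for all $t\in[0,1]$. The constant $C$ depends only on $\psi$.*

The choice $\alpha_k=\mathbf 1_{\{k\le K\}}/(2K)$ gives $\min_{k\le K}S(Z^k)\ge1/(4K)$. So the order $1/K$ is attained within each of these classes. Appending independent coordinates that do not move gives the same result in every dimension $d\ge2$.

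We first arrange segments so that undoing one crossing creates exactly one new crossing. We then replace each segment by a moving disc with a suitable density.

**A chain of segments.** Write $(x;y)$ for the path $t\mapsto(1-t)x+ty$, and add such pairs componentwise. For $j\ge0$, let $c_j=(1,\sin(j\pi/2))$ and define
$$
\begin{aligned}
I_j&=(0;c_j),&N_j&=(c_j/2;0)&&\text{for even }j,\\
I_j&=(c_j;0),&N_j&=(0;c_j/2)&&\text{for odd }j.
\end{aligned}
$$
Starting from $A_0=(0;0)$, put
$$
A_{j+1}=A_j+I_j,\qquad B_j=A_{j+1}-N_j,\qquad R_j=A_j-N_j .
$$
For $0\le k\le n$, *chain $n$ at stage $k$* is the list of $n+1$ paths
$$
\Gamma_{n,k}=(R_0,\dots,R_{k-1},\,A_k,\,B_k,\dots,B_{n-1}).
$$
When $k<n$, we call $(A_k,B_k)$ its *active pair*. At stage $n$ there is no active pair.

**Lemma 3.11.**

1. *At time $t$, the relative position of $A_k$ and $B_k$ is $\pm\frac32(t-t_*)c_k$, with $t_*\in\{\frac13,\frac23\}$. Exchanging their endpoints at time $1$ produces $R_k$ and $A_{k+1}$.*
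2. *Every pair in $\Gamma_{n,k}$ other than the active pair stays at distance at least $1/12$ for all $t\in[0,1]$.*
3. *All the paths lie in $\mathbb R\times[-1,1]$ and have displacement of norm at most $3$.*

*Proof.* (1) Write $A_k=(x;y)$. For even $k$ we have $B_k=(x-c_k/2;\,y+c_k)$, and for odd $k$ we have $B_k=(x+c_k;\,y-c_k/2)$. Both claims follow directly.

(2) Number the entries of $\Gamma_{n,k}$ from $0$ to $n$. Entry $i$ equals $A_i$ minus a pair whose two horizontal coordinates lie in $[0,\frac12]$. If $i'\ge i+2$, both horizontal coordinates of $A_{i'}-A_i$ are at least $1$. Hence non-adjacent entries have horizontal distance at least $\frac12$ at all times.

Up to exchanging the two ends, the differences between the remaining adjacent entries are
$$
\begin{aligned}
R_{j+1}-R_j&=\big(\tfrac12c_j;\ c_j-\tfrac12c_{j+1}\big),\\
A_{j+1}-R_j&=\big(\tfrac12c_j;\ c_j\big),\\
B_{j+1}-B_j&=\big(c_{j+1}+\tfrac12c_j;\ -\tfrac12c_{j+1}\big).
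\end{aligned}
$$
In the first two cases, the horizontal distance is again at least $\frac12$. In the third case, the relative position has the form
$$
z=\tfrac s2\,c_j+\tfrac{3s-1}2\,c_{j+1},\qquad s\in[0,1].
$$
Since $|\det(c_j,c_{j+1})|=1$ and $\|c_j\|,\|c_{j+1}\|\le\sqrt2$, we obtain
$$
\sqrt2\,\|z\|\ge\max\big\{\tfrac s2,\tfrac{|3s-1|}2\big\}\ge\tfrac18 .
$$
Thus $\|z\|>1/12$.

(3) The displacements of the $A_j$ cycle through $(0,0),(1,0),(0,-1),(1,-1)$. Their starting heights are $0$ or $1$, and their final heights are $0$. Subtracting $N_j$ changes the displacement by at most $1/\sqrt2$. It preserves the starting height and changes the final height by at most $\frac12$. $\square$

**Colliding discs.** Let $\varphi$ be a radial Lipschitz probability density on $\mathbb R^2$ that is positive exactly on the open disc of radius $r\le1/50$. The *disc along $(x;y)$* is the law of $(x+\Xi,\,y+\Xi)$, where $\Xi\sim\varphi$. We set velocities to zero wherever the density vanishes.

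**Lemma 3.12.** *The equal mixture of the discs along $A_k$ and $B_k$ is rectifiable. Its rectified coupling is the equal mixture of the discs along $R_k$ and $A_{k+1}$, and its rectified flow satisfies $\frac14\le S\le\frac32$.*

*Proof.* Use orthonormal coordinates $(\xi,\eta)$ centred at the moving midpoint of the two centres, with the $\xi$-axis parallel to $c_k$. The centres are then $(\pm b_t,0)$, where $b_t$ is affine, $b_0>r$ and $b_1<-r$. Up to a factor $\frac12$, the density at time $t$ is
$$
\rho_t(\xi,\eta)=\varphi(\xi+b_t,\eta)+\varphi(\xi-b_t,\eta).
$$
On the open space-time set $\{\rho>0\}$, the ODE reads
$$
\dot\eta=0,\qquad
\dot\xi=\dot b_t\,\frac{\varphi(\xi-b_t,\eta)-\varphi(\xi+b_t,\eta)}{\rho_t(\xi,\eta)} .
$$
Its right side is locally Lipschitz there.

Fix $\eta$ with $|\eta|<r$, and put
$$
m=\int_{\mathbb R}\varphi(s,\eta)\,ds,\qquad F_t(\xi)=\int_{-\infty}^{\xi}\rho_t(s,\eta)\,ds .
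$$
The function $F$ is $C^1$ in $(t,\xi)$, and $\partial_tF+\dot\xi\,\partial_\xi F=0$. So $F$ is constant along solutions. A starting point inside either disc has $F\notin\{0,m,2m\}$, whereas every point with $\rho_t=0$ has $F\in\{0,m,2m\}$. The solution therefore never reaches $\{\rho=0\}$. Its speed is bounded, so it exists and is unique on $[0,1]$.

The discs start disjoint and end disjoint in the opposite order. By conservation of $F$, a point that starts in one disc ends in the other, with the same offset from the centre. Lemma 3.11(1) now identifies the rectified coupling.

Let $D_A$ and $D_B$ be the two displacements, so that $\frac94\le\|D_A-D_B\|^2\le\frac92$. The discs overlap only when $|t-t_*|<4r/3<1/30$. In the original coordinates, each trajectory thus has velocity $D_A$ for a time at least $0.3$, and velocity $D_B$ for a time at least $0.3$. Its velocity always lies on the segment between $D_A$ and $D_B$. Consequently,
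$$
\tfrac14\le0.3\cdot\tfrac12\|D_A-D_B\|^2\le\int_0^1\|\dot Z_t-(Z_1-Z_0)\|^2dt\le\tfrac14\|D_A-D_B\|^2\le\tfrac32 .\qquad\square
$$

*Proof of Theorem 3.10.*

*Step 1: the density.* Put $h_j=1+\psi(2^{j+4})$. The assumption on $\psi$ gives $\sum_jh_j2^{-j}<\infty$. Choose $j_0\ge7$ such that
$$
r:=\sum_{j\ge j_0}h_j2^{-j}\le\tfrac1{50}.
$$
Divide $[0,r)$ into consecutive intervals of lengths $h_j2^{-j}$, for $j\ge j_0$. Let $f$ be the continuous function with $f(0)=0$ and slope $2^j$ on interval $j$. Its value at the right end of that interval is $H_j=h_{j_0}+\dots+h_j$. Set $f=\infty$ on $[r,\infty)$, and define
$$
\varphi(x)=C_0\,e^{-f(\|x\|)},
$$
where $C_0$ normalizes the mass to one. On interval $j$ we have $f'e^{-f}\le2^je^{-(j-j_0)}\le2^{j_0}$. Hence $\varphi$ is Lipschitz on $\mathbb R^2$, as Lemma 3.12 requires.

*Step 2: the coupling and its reflows.* Translate chain $n$ by $(0,3n)$. By Lemma 3.11(3), paths in different chains stay at distance at least $1$. For $n\ge1$, place a disc of mass $\alpha_n-\alpha_{n+1}$ along each path of $\Gamma_{n,0}$. The total mass used is
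$$
\sum_{n\ge1}(n+1)(\alpha_n-\alpha_{n+1})=\alpha_1+\sum_{n\ge1}\alpha_n\le1 .
$$
Give the remaining mass to a disc along the single path of chain $0$. This defines $(X_0,X_1)$.

Call each active pair, and each disc that is not in an active pair, a *cluster*. Centres in different clusters stay at distance at least $1/12>2r$. On each cluster, the velocity is therefore that of the cluster alone. Single discs move rigidly, and active pairs follow Lemma 3.12. By induction, chain $n$ is at stage $\min\{k,n\}$ after round $k$.

At every stage the discs are disjoint at time $0$, so the coupling is deterministic. The velocity is an average of displacements of norm at most $3$. This proves part 1. In round $k$, exactly the chains with $n\ge k$ have an active pair. These pairs have total mass $2\alpha_k$, so Lemma 3.12 gives part 2.

*Step 3: Lipschitz approximation.* For $j\ge j_0$, put
$$
f^j(x)=\min\{f(\|x\|),H_j\},\qquad\varphi^j=C_0e^{-f^j}.
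$$
Then $f^j$ is $2^j$-Lipschitz on $\mathbb R^2$, and $0\le\varphi^j-\varphi\le C_0e^{-H_j}$.

For an active pair, let the subscripts $A$ and $B$ denote translation to the two centres at time $t$. Set
$$
p=\frac{\varphi_A}{\varphi_A+\varphi_B},\qquad
p^j=\frac{\varphi^j_A}{\varphi^j_A+\varphi^j_B}=\frac1{1+\exp(f_A^j-f_B^j)} .
$$
The exact velocity on the pair is $pD_A+(1-p)D_B$. We approximate it by $p^jD_A+(1-p^j)D_B$. Since $p^j$ is $2^{j-1}$-Lipschitz, this field is $2^{j+1}$-Lipschitz, and its norm is at most $3$. For a single disc we use its constant velocity.

Multiply the field of each cluster by the cutoff $\min\{1,(2-50\,\mathrm{dist})_+\}$, where $\mathrm{dist}$ is the distance to the nearest centre of that cluster at time $t$. The cutoff is $50$-Lipschitz and equals $1$ on the discs of the cluster. The cutoffs have disjoint supports, because $2/25<1/12$.

Each product has Lipschitz constant at most $2^{j+1}+150\le2^{j+2}$. At any two given points, at most two of the products are non-zero. Their sum $w$ is therefore $2^{j+3}$-Lipschitz.

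Only active pairs contribute to the error. Since $\varphi_A^j(1-p^j)=\varphi_B^jp^j$,
$$
(\varphi_A+\varphi_B)\,|p-p^j|
=\big|(\varphi_A-\varphi_A^j)(1-p^j)-(\varphi_B-\varphi_B^j)p^j\big|
\le C_0e^{-H_j}.
$$
Now use $|p-p^j|^2\le|p-p^j|$, integrate over the two discs, and sum over the chains. This gives
$$
\mathrm{err}_t(w_t)\le\alpha_k\cdot\tfrac92\cdot2\pi r^2\,C_0e^{-H_j}\qquad\text{for all }t\in[0,1].
$$
Given $L\ge2^{j_0+3}$, choose $j$ with $2^{j+3}\le L<2^{j+4}$. Then $w$ is $L$-Lipschitz and $H_j\ge h_j\ge\psi(L)$, which proves part 3 for such $L$. For smaller $L$, take $w=0$, whose error is at most $9$, and enlarge $C$. $\square$

## 4 Related Works and Discussion

**Rates for reflow.** The procedure, the quantities $S$ and $V$, and the bound (2) are due to Liu, Gong and Liu [1]. Zhang and Scott [10] extend (2) to Hilbert spaces. Chambolle and Hertrich [8] define a weak rectification that always exists, and show that limit points are straight when reflow is alternated with minibatch optimal transport. Our results concern the unmodified iteration. We know of no earlier bound on the straightness of a learned flow in terms of its excess loss and Lipschitz constants alone.

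**Straightness in two rounds.** Lee, Lin and Fanti [4] argue heuristically that one reflow is enough in practice. Bansal et al. [5] prove this when the Jacobian of the first endpoint map has a positive semidefinite symmetric part. Pham et al. [6] weaken that condition to a bound on rotation. They cover smooth strongly log-concave targets with condition number below $e^{4\pi}$, and they construct non-straight examples.

Those criteria concern the first flow from a Gaussian source, and in several cases they can be checked from the target. Ours applies to any source, any initial coupling and any round $k\ge2$, and it has no smallness condition. It is, however, a condition on the velocity of the current round, so it does not replace a criterion on the data. Applied to the non-straight examples of [6], Theorem 3.7 shows that their second velocities violate (8).

**Origins of the techniques.** For smooth $v$, a formal computation gives
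$$
\frac{d}{dt}V_t=-2\,\mathbb E\big[(D-v_t(X_t))^{\top}\nabla v_t(X_t)\,(D-v_t(X_t))\big].
$$
This is the internal energy balance of kinetic theory. Applying Grönwall's inequality to such a quantity is the idea of Brenier's modulated energy method [12]. Tsimpos and Marzouk [11] use the related momentum balance to characterize straight flows.

Lemma 3.2 is a substitute for this computation that needs no derivatives and applies to an approximate field. It rests on the resolvent estimate for monotone maps, due to Minty [13], which [8] uses to show that monotone couplings are straight. Condition (8) has the same form as the condition in Beurling's quasi-analyticity theorem; see [14, Chapter VII]. That theorem is not used here. Lemma 3.12 makes the rewiring picture of [1] exact, using the known fact that rectification on a line is the monotone rearrangement [1, 9].

**Limitations.** Corollary 3.5 does not assert that a small excess loss can be attained. If the input coupling has $V>0$, the corollary instead gives a lower bound on the excess loss of every $L$-Lipschitz model. We do not know whether its factor $e^{3L}$ can be reduced to $e^{2L}$ without the error term at time zero.

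The marginals in Theorem 3.10 are compactly supported when $(\alpha_k)$ has finite support. Otherwise they are unbounded and may have infinite second moments, although the displacement is bounded and so (2) applies. We leave open whether a fixed bounded domain, together with a uniform approximation profile, permits a rate better than $1/K$ below the threshold.

## 5 Toy Examples

Two examples on the line show that the main features of Corollary 3.5 are necessary.

**The first round must be excluded.** Let $X_0$ and $X_1$ be independent standard Gaussians. Then
$$
v_t(x)=\frac{2t-1}{t^2+(1-t)^2}\,x
$$
is $1$-Lipschitz, so it can be fitted with no error. Its flow $Z_t=\sqrt{t^2+(1-t)^2}\,Z_0$ is nevertheless not straight.

**The factor $e^{2L}\varepsilon^2$ is necessary.** Let $X_1=X_0\sim\mathcal N(0,\varepsilon^2/L^2)$, so that the exact velocity is zero. Use $w^1=0$ in the first round and $w_t^2(x)=Lx$ in the second. Then $\mathrm{err}_t(w_t^2)=\varepsilon^2$ for all $t$, and $Z_t^2=e^{Lt}X_0$. Hence
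$$
S(Z^2)=\frac{\varepsilon^2}{L^2}\Big(\frac L2(e^{2L}-1)-(e^L-1)^2\Big)=(1+o(1))\,\frac{e^{2L}}{2L}\,\varepsilon^2\qquad(L\to\infty).
$$
So the second bound in Corollary 3.5(1) has the optimal power of $\varepsilon$ and the optimal exponential rate in $L$.
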